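# Optimal Cooling of Simultaneous Perturbation Stochastic Approximation Under Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Maryak and Chin showed that simultaneous perturbation stochastic approximation (SPSA) with injected Gaussian noise converges in probability to a global minimum when the measurement noise and the inverse perturbations have two moments. Their temperature falls like $1/\log\log k$. We determine how far this can be improved for smooth, quadratically growing Morse losses whose local minima have distinct values. Let $D$ be the critical depth of the loss, and let the perturbation size be of order $k^{-\gamma}$. We allow every slowly varying temperature and every gain sequence between the orders $1/k$ and $k^{-2\gamma-\epsilon}$. The infimum of the constants $A$ for which the temperature $A/\log k$ can guarantee convergence is $2D/(1-2\gamma)$. For a tolerance $\delta$ that excludes the nonglobal minima, the supremum of the guaranteed polynomial decay exponents of the error probability is $(1-2\gamma)\delta/(\delta+2D)$. The factor 2 persists with exact measurements on a family of separable losses, although Bernoulli perturbations then permit every $A>D$. Thus the algorithm's own "effective noise" can destroy global convergence.

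**Index Terms**—Cooling schedule, global convergence, heavy tails, lower bounds, simulated annealing, simultaneous perturbation stochastic approximation (SPSA).

## I. INTRODUCTION

Suppose that we seek the global minimum $\theta^*$ of a loss $L$ on $\mathbf R^p$, and that we can measure $L$, possibly with noise, but not its gradient $g$. The SPSA algorithm [13] estimates $g$ from two measurements. With noise injected so that the iterates can leave local minima, it is

$$\hat\theta_{k+1}=\hat\theta_k-a_k\hat g_k(\hat\theta_k)+q_k\omega_k, \tag{1}$$

$$\hat g_k(\theta)=\frac{L(\theta+c_k\Delta_k)-L(\theta-c_k\Delta_k)+\varepsilon_k}{2c_k}\,\Delta_k^{-1}. \tag{2}$$

Here $\Delta_k$ is a random perturbation, $\Delta_k^{-1}$ is its componentwise inverse, $\varepsilon_k$ is the difference of the two measurement errors, and $\omega_k$ is standard Gaussian. We call $T_k=q_k^2/(2a_k)$ the *temperature*.

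Building on [6], Maryak and Chin [10, Th. 1] proved global convergence of (1) for $a_k=a/k$, $c_k=c/k^\gamma$, and $T_k$ a large multiple of $1/\log\log k$. They require only second moments of $\varepsilon_k$ and $\Delta_k^{-1}$. They also argue that the error in (2) is an effective noise that assists global search. We ask how quickly one can cool under these moment conditions, and what the effective noise does when one tries.

Much is known when heavy tails are absent. The critical depth $D$ gives the sharp cooling constant for finite chains [7] and for diffusions [8]. Optimal error exponents for finite chains are in [3], and weak convergence rates for annealed recursions are in [12] and [15]. For exact gradients and $a_k=a/k^\alpha$ with $\alpha>1/2$, Tang and Zhou [14] bound the error probability. Jia and Ouyang [10] obtain annealing from the measurement noise of a two-point method, under a sufficient condition on the cooling constant.

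It is also known that noise can mislead. Light-tailed gradient noise can change which minimum is preferred at constant step size [1]. Annealing driven by stable noise alone does not select the deepest well [11], and a single rare jump over a barrier gives lower bounds for stochastic gradient descent [4]. We borrow the big-jump idea from these last two works. To our knowledge, the exact limit that a moment condition places on Gaussian annealing has not been determined before.

Section II gives a convergence theorem, with an error exponent, under moments of order $r\ge2$. Section III gives matching lower bounds, which cover irregular gain sequences as well as power laws. Section IV is a summary. The two theorems are proved in the Appendix.

## II. SPSA WITH FASTER COOLING AS A GLOBAL OPTIMIZER

Let $\hat\theta_1$ be any fixed point, and let $\mathcal F_k$ contain everything that happens before step $k$. We write $E_k=E(\cdot\mid\mathcal F_k)$, and a prime on a vector denotes transpose. The letters $C$ and $b$ denote positive constants that may change from line to line.

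We treat two cases together. In the *noisy case* put $\bar\gamma=\gamma$. In the *exact case*, where $\varepsilon_k\equiv0$, put $\bar\gamma=0$. Fix $r\ge2$. The hypotheses are as follows.

- **A1.** $L$ is $C^3$ with bounded second and third derivatives, and $\theta'g(\theta)\ge b|\theta|^2-C$. Its critical points are nondegenerate. It has at least two local minima, and their values are distinct. The least value is $L(\theta^*)=0$.
- **A2.** $\Delta_k$ is independent of $\mathcal F_k$. Its components are independent and symmetric, with $|\Delta_{ki}|\le C$ and $E|\Delta_{ki}|^{-r}\le C$.
- **A3.** $E(\varepsilon_k\mid\mathcal F_k,\Delta_k)=0$ and $E(|\varepsilon_k|^r\mid\mathcal F_k,\Delta_k)\le C$.
- **A4.** $\omega_k$ is $N(0,I)$ and independent of $(\mathcal F_k,\Delta_k,\varepsilon_k)$.
- **A5.** The sequences $a_k,c_k,q_k$ are deterministic and positive, and $c_k=c/k^\gamma$ with $0<\gamma<1/2$. For some $a>0$ and $\alpha_0>2\bar\gamma$, we have $a/k\le a_k\le Ck^{-\alpha_0}$. The temperature tends to zero and varies slowly: $\max_{k\le j\le2k}|T_j/T_k-1|\to0$.

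Let $\mathcal M$ be the finite set of local minima. Let $H(u,v)$ be the infimum, over continuous paths from $u$ to $v$, of the maximum of $L$ on the path. Define

$$D=\max_{u\in\mathcal M\setminus\{\theta^*\}}\big[H(u,\theta^*)-L(u)\big],\qquad G=\min_{u\in\mathcal M\setminus\{\theta^*\}}L(u).$$

The *cooling constant* and the *error exponent* are

$$A=\limsup_{k\to\infty}T_k\log k,\qquad \mathcal E(\delta)=\liminf_{k\to\infty}\frac{-\log P\{L(\hat\theta_k)>\delta\}}{\log k}.$$

*Comments:*

1) For $r=2$, A2 and A3 are the moment conditions H1 and H2 of [10]. The schedule of [10] satisfies A5, with $A=\infty$.

2) A1 is more restrictive than [10] about growth and critical points. On the other hand, we assume neither the angle condition H5 nor the tightness condition H8 of that paper.

3) The upper bound on $a_k$ makes the variance of $a_k\hat g_k$ negligible beside $q_k^2$ on bounded sets. Without such a bound, $T_k$ need not be the actual temperature.

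**Theorem 1:** Assume A1–A4. Let $c_k=c/k^\gamma$ with $0<\gamma<1/2$, let $a_k=a/k^\alpha$ with $2\bar\gamma<\alpha<1$, and let $T_k\log k\to A\in(0,\infty)$. Put $\kappa_r=(r-1)\alpha-r\bar\gamma$. If

$$D/A<\min\{1-\alpha,\ \kappa_r\}, \tag{3}$$

then $\hat\theta_k\to\theta^*$ in probability, and for $0<\delta<G$,

$$\mathcal E(\delta)\ge\min\{\delta/A,\ \kappa_r-D/A\}. \tag{4}$$

To interpret (3), measure time by $\sum a_k$. Escape from the deepest nonglobal well takes time about $k^{D/A}$. The time elapsed is about $k^{1-\alpha}$, and the moment conditions allow a jump of order one about once in every $k^{\kappa_r}$ time units. The escape time has to be the shortest of the three.

For comparison, [14, Th. 2] gives the exponent $\min\{\delta/A,(1-\alpha-D/A)/2\}$ for exact gradients and $\alpha>1/2$. In the exact case, the second entry of (4) is larger than theirs already for $r=2$, and the restriction $\alpha>1/2$ is gone.

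## III. LIMITS ON SPSA AS A GLOBAL OPTIMIZER

Larger gains buy more time, but they also make jumps more frequent. We now show that no gain sequence in A5 avoids this conflict.

Let $u_*$ attain the maximum that defines $D$. Let $\Gamma$ be the component of $\{L<L(u_*)+D\}$ containing $u_*$. Then $\theta^*\notin\Gamma$. Every local minimum $v\in\Gamma$ has $H(v,\theta^*)\ge H(u_*,\theta^*)$, and hence $L(v)\ge L(u_*)$. Thus $u_*$ is the unique lowest point of $\Gamma$, and $L\ge G$ on $\Gamma$. Choose $\delta_1\in(0,D)$ so small that the closure of

$$V=\Gamma\cap\{L<L(u_*)+\delta_1\}$$

lies in the basin of $u_*$ for the flow $\dot x=-g(x)$.

Fix $s>2$. In both examples below, $\{\Delta_k\}$, $\{\varepsilon_k\}$, and $\{\omega_k\}$ are mutually independent i.i.d. sequences, and $\Delta_k$ has independent components. Both satisfy A2–A4 for every $r\in[2,s)$. Neither depends on the schedule.

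- **E1 (noisy case).** $L$ is any loss satisfying A1. Choose $d$ with nonzero coordinates such that $\theta^*+d\in V$. Let $\Delta_{ki}=\pm1/d_i$ with equal probabilities. Let $\varepsilon_k$ be symmetric with $P(|\varepsilon_k|>y)=y^{-s}$ for $y\ge1$.
- **E2 (exact case).** Let $p\ge2$ and $L(\theta)=f(\theta_1)+\frac12\sum_{i\ge2}\theta_i^2$, where $f$ is any function on $\mathbf R$ satisfying A1. Let $\Delta_{k1}$ have the U-shaped density $\frac s2|y|^{s-1}$ on $[-1,1]$. The other components are Bernoulli $\pm1$.

**Theorem 2:** Consider E1 or E2 with any schedule satisfying A5, and let $0<\delta<G$. Suppose that $\hat\theta_k\to\theta^*$ in probability. Then, with $1/\infty=0$,

$$A\ge\frac{D}{1-\bar\gamma-1/s},\qquad \mathcal E(\delta)\le\min\Big\{\frac\delta A,\ s\Big(1-\bar\gamma-\frac DA\Big)-1\Big\}. \tag{5}$$

If in addition $a_k=a/k^\alpha$, then

$$D/A\le\min\{1-\alpha,\ \kappa_s\},\qquad \mathcal E(\delta)\le\min\{\delta/A,\ \kappa_s-D/A\}. \tag{6}$$

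Letting $s\downarrow r$ in (6) shows that (4) is exact in the worst case, and that (3) is necessary apart from the case of equality. The bounds (5) also let us optimize the schedule. Call a schedule satisfying A5 *safe* for $L$ if it gives convergence in probability to $\theta^*$ whenever A2–A4 hold.

**Corollary:** Let $L$ satisfy A1, and let $r\ge2$, $0<\gamma<1/r$, and $0<\delta<G$. In the noisy case,

$$\inf_{\text{safe}}A=\frac{D}{1-\gamma-1/r},\qquad \sup_{\text{safe}}\ \inf_{\text{A2–A4}}\mathcal E(\delta)=\frac{(r-1-r\gamma)\,\delta}{\delta+rD}. \tag{7}$$

In the exact case, for $L$ as in E2 and any $\gamma\in(0,1/2)$, (7) holds with $0$ in place of $\gamma$.

*Proof:* If $A>D/(1-\bar\gamma-1/r)$, then $1-D/A>\bar\gamma+1/r>2\bar\gamma$. As $\alpha\uparrow1-D/A$, the quantity $\kappa_r-D/A$ tends to $r(1-\bar\gamma-D/A)-1>0$. Theorem 1 therefore comes arbitrarily close to the bounds obtained from (5) as $s\downarrow r$. The minimum in (5), with $s=r$, is largest when its two entries agree, that is, when $1/A=(r-1-r\bar\gamma)/(\delta+rD)$. Q.E.D.

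*Note 1.* With exact measurements and Bernoulli perturbations, A2 holds for all $r$, so Theorem 1 permits every $A>D$. Under the inverse second moment condition of [10] alone, the threshold is $2D$. Since the schedule $A/\log k$ reaches temperature $T$ after $e^{A/T}$ iterations, the iteration count is squared.

*Note 2.* In E2 the failure is caused entirely by the effective noise. For instance, take $\alpha=0.1$ and $T_k=1.2D/\log(k+1)$. With Bernoulli perturbations, SPSA converges globally. If one component is given the density $\frac32y^2$ instead, as [10] allows, it does not, and no other gain sequence in A5 restores convergence at this temperature.

*Note 3.* We do not settle the boundary cases of (3). The lower bounds concern (1) as written, and not variants that truncate the steps. We make no use of [10, Th. 2], which concerns $q_k=0$.

## IV. SUMMARY

For the losses in A1 and the schedules in A5, we have found the worst-case optimal cooling constant and error exponent of SPSA with injected noise. The temperature $1/\log\log k$ of [10] can be lowered to order $1/\log k$ with no additional moments, and the error probability then decays polynomially. The classical constant $D$, however, cannot be guaranteed under any fixed moment condition. With exact measurements and $r$ inverse moments, it is multiplied in the worst case by the conjugate exponent $r/(r-1)$. The behavior of the perturbation law near zero therefore limits how fast SPSA can be annealed.

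## APPENDIX (LEMMAS AND PROOFS OF THEOREMS 1 AND 2)

We first study a Gaussian recursion with a small, arbitrary error in its drift. The path estimates and the chain of visits to minima follow the method of Freidlin and Wentzell [5]. We prove what we need because the process is not Markov. We then show that SPSA is such a recursion between its rare jumps.

Let $0<T\le h\le\eta$. Call an adapted process *$\eta$-tame at temperature $T$* if

$$x_{n+1}=x_n-h_n[g(x_n)+e_n]+\zeta_n,\qquad |e_n|\le\eta(1+|x_n|). \tag{8}$$

Here $\zeta_n$ is $N(0,2h_n\tilde T_nI)$ and independent of the past, while $h_n\in[h,2h]$ and $\tilde T_n\in[(1-\eta)T,(1+\eta)T]$ are deterministic. The error $e_n$ may depend on $\zeta_n$. The *time* at step $n$ is $t_n=\sum_{i<n}h_i$.

In Lemmas 1–3, limits are taken as $\eta\to0$, uniformly over tame processes. A tame process restarted at a stopping time is tame given the past, so all estimates also hold conditionally. A probability is *negligible* if, for every $C$, it is eventually below $e^{-C/T}$. By the stable manifold theorem, the basins of the local minima have dense union.

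The action of a path $\phi$ is $S(\phi)=\frac14\int|\dot\phi+g(\phi)|^2dt$. Following the flow has zero action. Following it backward has action equal to the increase of $L$. In a bounded region, a segment traversed at unit speed has action at most a constant times its length.

**Lemma 1.** Let $\phi$ be a Lipschitz path with $\phi(0)=x_0$ whose duration, speed, and range are bounded by a fixed constant. There is an event determined by the $\zeta_n$, of probability at least $e^{-(S(\phi)+o(1))/T}$, on which $|x_n-\phi(t_n)|=o(1)$ throughout the duration of $\phi$.

*Proof:* Put $z_n=\int_{t_n}^{t_{n+1}}(\dot\phi+g(\phi))dt$. Let $Z$ be the set of sequences whose partial sums have norm at most $T^{1/3}$ over this duration. Kolmogorov's inequality gives $P(\zeta\in Z)\ge1/2$. Since $Z$ is symmetric, the Gaussian shift formula gives

$$P(\zeta-z\in Z)\ge\tfrac12\exp\Big(-\sum_n\frac{|z_n|^2}{4h_n\tilde T_n}\Big).$$

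By Cauchy–Schwarz, $\sum|z_n|^2/(4h_n)\le S(\phi)$. On $\{\zeta-z\in Z\}$, Gronwall's inequality gives $|x_n-\phi(t_n)|=O(\eta+T^{1/3})$. Q.E.D.

Choose $R\ge1$ such that $x'g(x)\ge b|x|^2$ for $|x|\ge R$. Put

$$\Lambda=\max_{|x|\le R}L(x)+D+G+2,\qquad K=\{L<\Lambda\}.$$

Fix a small $\epsilon>0$ and put $\ell=e^{\epsilon/T}$. In terms of the form $C\epsilon$, the constant depends only on $L$. Choose $\rho\le\epsilon$ so that $L$ changes by at most $\epsilon$ within distance $\rho$ of any point of $K$. We also require the balls $U_u$ of radius $\rho$ about the minima $u$ to be disjoint and to lie in $\{|x|<R\}$. Call a step *long* if it starts in $K$ and has length greater than $\rho$. Its probability is at most $C\exp(-b\rho^2/(\eta T))$, which is negligible.

**Lemma 2.** If $L(x_0)\le y_1<y_2\le\Lambda$, then for small $\eta$,

$$P\{L(x_n)\ge y_2\text{ for some }n\le\ell\}\le e^{-(y_2-y_1-C\epsilon)/T}.$$

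*Proof:* Put $\beta=(1-\epsilon)/T$. For $x_n\in K$, Taylor's theorem gives

$$L(x_{n+1})-L(x_n)\le-h_n|g(x_n)|^2+g(x_n)'\zeta_n+C|\zeta_n|^2+C\eta h_n.$$

Evaluating the Gaussian integral, we obtain

$$\log E\big[e^{\beta(L(x_{n+1})-L(x_n))}\mid\text{past}\big]\le\beta h_n\big(-\epsilon|g(x_n)|^2+O(\eta)\big). \tag{9}$$

Remove from $[y_1,y_2]$ the open $\epsilon$-neighborhoods of the critical values, and discard any remaining intervals shorter than $2\epsilon$. This leaves at most $C$ intervals, of total length at least $y_2-y_1-C\epsilon$.

While $L(x_n)$ lies in one such interval $[y,\tilde y]$, the gradient is bounded away from zero, so (9) makes $e^{\beta L(x_n)}$ a supermartingale. If $L(x_n)\in[y,y+\epsilon]$ at a given step, the probability of reaching $\tilde y$ before falling below $y$ is therefore at most $e^{-\beta(\tilde y-y-\epsilon)}$.

Without long steps, reaching $y_2$ requires such a crossing of each interval in turn. Each crossing has at most $\ell+1$ possible starting steps. Sum over these and multiply the conditional bounds. Q.E.D.

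**Lemma 3.** Let $0<\epsilon_0<1$ and $0<\delta<G$. There are $b,t_*>0$ such that the following hold for all small $\eta$.

(i) If $|x_0|\le e^{1/T^2}$ and $N=\lceil e^{(D+\epsilon_0)/T}\rceil$, then $P\{L(x_N)>\delta\}\le e^{-(\delta-\epsilon_0)/T}$.

(ii) Let $x_0\in V$ and $N\le e^{(D-\epsilon_0)/T}$. With probability at least $1-e^{-b/T}$, we have $x_0,\dots,x_N\in\Gamma$, and also $x_N\in V$ if $t_N\ge t_*$.

*Proof:* Take $\epsilon$ small compared with $\epsilon_0$, $\delta_1$, and $D-\delta_1$. Let $U=\bigcup_uU_u$.

*Step 1: Return to the minima.* The union of the basins contains arbitrarily fine finite nets of $K$. From any point of $K$, move to a nearby net point and then follow the flow well into $U$. This path has bounded duration and action at most $\epsilon/2$. By Lemma 1, an attempt of $O(1/T)$ steps reaches $U$ with probability at least $e^{-2\epsilon/(3T)}$. By repeated attempts, a process in $K$ visits $U$ or leaves $K$ within $\ell/2$ steps, except with negligible probability.

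*Step 2: Transitions.* For a nonempty proper subset $B$ of $\mathcal M$, put $H(B)=\min_{u\in B,\,v\notin B}H(u,v)$. Take a path from $B$ to $\mathcal M\setminus B$ of height at most $H(B)+\epsilon$. The closures of the basins cover it. By connectedness, it contains a point $y$ in the closures of the basins of some $u_B\in B$ and some $v_B\notin B$.

Choose a point very near $y$ in each of these two basins. From any point of $U_{u_B}$, move inside that ball to the orbit of the first point and follow the orbit backward to that point. Then cross to the second point and follow the flow. This path stays in $K$ and has action at most $H(B)-L(u_B)+C\epsilon$. Choose $\tau$ so that all these paths, for all $B$, are within $\rho/2$ of $v_B$ at every time from $\tau$ onward.

A *transition* starts at a visit to $U$ and ends at the first visit to $U$ that is at least time $\tau$ later. It *fails* if it leaves $K$, has a long step, or takes more than $\ell$ steps. By Step 1 and Lemma 2, failure has probability at most $e^{-(D+G+2-C\epsilon)/T}$. For the values of $N$ in the lemma, the probability that some transition starting by step $N$ fails is thus at most $e^{-G/T}$.

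Let $X_0,X_1,\dots$ be the minima at which successive transitions start, with the sequence stopped at a failure. Conditionally on the past,

$$P(X_{i+1}=v)\le e^{-(H(u,v)-L(u)-C\epsilon)/T}\quad\text{if }X_i=u\ne v, \tag{10}$$

$$P(X_{i+1}=v_B)\ge e^{-(H(B)-L(u_B)+C\epsilon)/T}\quad\text{if }X_i=u_B. \tag{11}$$

For (10), the polygon from $u$ through the iterates to $v$ reaches height $H(u,v)$. Some iterate therefore reaches $H(u,v)-\epsilon$, and Lemma 2 applies. Inequality (11) follows from Lemma 1.

*Step 3: Occupation bounds.* Fix $z\in\mathcal M$ and $X_0$. Stop at the first $i\ge1$ with $X_i=z$, or at a failure. Let $\mu(u)$ be the expected number of transitions started from $u$ before stopping, and put $w(u)=\mu(u)e^{L(u)/T}$. To keep these finite, first cap the number of transitions. The bounds below do not depend on the cap.

The number of exits from a set $B\subset\mathcal M\setminus\{z\}$ is at most the number of entries plus $1_{\{X_0\in B\}}$. Taking expectations and using (10) and (11) gives

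$$\min_Bw\le e^{C\epsilon/T}\Big[1_{\{X_0\in B\}}e^{H(B)/T}+\max_{\mathcal M\setminus B}w\Big]. \tag{12}$$

Let $B_j$ consist of the $j$ elements of $\mathcal M\setminus\{z\}$ with the largest $w$. We apply (12) to $B_j$, starting with $j=|\mathcal M|-1$ and decreasing $j$.

If $X_0=z$, the indicator vanishes and $w(z)=e^{L(z)/T}$. Induction gives

$$\mu(u)\le e^{-(L(u)-L(z)-C\epsilon)/T}\quad\text{for all }u\in\mathcal M. \tag{13}$$

If $z=\theta^*\ne X_0$, then $w(z)=0$, and $H(B_j)\le H(u,\theta^*)$ whenever $u\in B_j$. Induction gives $w(u)\le e^{(H(u,\theta^*)+C\epsilon)/T}$, and so

$$\sum_u\mu(u)\le e^{(D+C\epsilon)/T}. \tag{14}$$

*Step 4: A bound at a fixed step.* Let $(z,\sigma)$ be $(\theta^*,\delta)$ or $(u_*,\delta_1)$. Consider the event that all of the following hold:

- $L(x_N)\ge L(z)+\sigma$;
- among the transitions starting by step $N$, none fails and at least one starts from $z$;
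- each of them starts either from $z$ or from a minimum of value at least $L(z)+\sigma$.

We claim that its probability is at most $e^{-(\sigma-C\epsilon)/T}$.

Let $n\le N$ be the last step at which a transition starts from $z$. By Lemma 2, the values of $n$ with $N-n\le\ell$ contribute at most $(\ell+1)e^{-(\sigma-C\epsilon)/T}$. If $N-n>\ell$, then at least $(N-n)/(2\ell)$ transitions start from the higher minima before the sequence returns to $z$. By (13) and Markov's inequality, this has conditional probability at most $2\ell e^{-(\sigma-C\epsilon)/T}/(N-n)$. Summing over $n$ costs a factor $1+\log N=O(1/T)$, which proves the claim.

*Step 5: Proof of (i).* When $|x_n|>R$, (8) gives $E(|x_{n+1}|^2\mid\text{past})\le(1-bh)|x_n|^2$. Since $h\ge T$, the process enters $\{|x|\le R\}$ within $T^{-4}$ steps, except with negligible probability. By Step 1 and Lemma 2, it reaches $U$ within $\ell$ more steps, except with probability $e^{-G/T}$.

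By (14) and Markov's inequality, each subsequent run of $2\lceil e^{(D+C\epsilon)/T}\rceil$ transitions reaches $\theta^*$ or fails with conditional probability at least $1/2$. There is room for $e^{(\epsilon_0-C\epsilon)/T}$ such runs before step $N$. Apart from failures and a negligible event, a transition therefore starts from $\theta^*$ by step $N$. Every other minimum has value at least $G>\delta$, so Step 4 gives (i).

*Step 6: Proof of (ii).* The flow keeps $V$ invariant and brings it within $\rho/2$ of $u_*$ in bounded time. By Gronwall's inequality and the Gaussian maximal inequality, the process stays in $\Gamma$ and reaches $U_{u_*}$ by a fixed time $t_*$, except with probability $e^{-b/T}$. We start the transitions there.

Put $y=L(u_*)+D-2\epsilon$. By (13) and Lemma 2, the probability that an excursion of $(X_i)$ from $u_*$ contains a successful transition reaching level $y$ is at most

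$$\sum_u\mu(u)\,e^{-(y-L(u)-C\epsilon)/T}\le e^{-(D-C\epsilon)/T}.$$

At most $N+1$ excursions start by step $N$, so the total is at most $e^{-(\epsilon_0-C\epsilon)/T}$. If level $y$ is not reached and no transition fails, the iterates and the minima visited all lie in $\Gamma$. Minima in $\Gamma$ other than $u_*$ have value at least $L(u_*)+\delta_1$, so Step 4 completes the proof. Q.E.D.

We return to SPSA. Taylor's theorem, A2, and A3 give $E_k\hat g_k(\hat\theta_k)=g(\hat\theta_k)+O(c_k^2)$, as in [13]. Hence

$$\hat\theta_{k+1}=\hat\theta_k-a_k[g(\hat\theta_k)+O(c_k^2)]+\xi_k+q_k\omega_k, \tag{15}$$

where $\xi_k=-a_k(\hat g_k-E_k\hat g_k)$ satisfies

$$E_k\xi_k=0,\qquad E_k|\xi_k|^r\le C(a_kk^{\bar\gamma})^r(1+|\hat\theta_k|)^r. \tag{16}$$

Since $a_kk^{2\bar\gamma}\to0$, A1 gives $E_k|\hat\theta_{k+1}|^2\le(1-ba_k)|\hat\theta_k|^2+Ca_k$ for large $k$. Thus

$$\sup_kE|\hat\theta_k|^2<\infty. \tag{17}$$

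The same bound holds uniformly for late restarts from a bounded set.

Fix a small $h$. A *block* is an interval $J$ of indices with $\sum_Ja_j\le2h$. It is *complete* if this sum is at least $h$. For a block starting at $k$, put $x=\hat\theta_k$ and

$$y_j=\frac{\xi_j}{1+|x|}\,1\{|\hat\theta_j-x|\le1+|x|\}.$$

The block is *quiet* if, within it, all partial sums of $q_j\omega_j$ have norm at most $h^{1/3}$ and all partial sums of $y_j$ have norm at most $h^2$.

**Lemma 4.** Assume A1–A5 and fix $\eta>0$. For all small $h$, the following hold for blocks starting at large $k$.

(i) On a quiet block, including its final iterate, $|\hat\theta_j-x|\le Ch^{1/3}(1+|x|)$. Take consecutive complete blocks within $[k,Qk]$, with $Q$ fixed. Until the first block that is not quiet, the iterates at their endpoints agree with an $\eta$-tame process at temperature $T_k$.

(ii) Given $\mathcal F_k$, the condition on $q_j\omega_j$ fails with probability at most $2p\exp(-b/(h^{1/3}T_k))$, with $b$ independent of $h$. For every $m_0$ and all sufficiently large $m$, the condition on $y_j$ fails with probability at most

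$$C_{h,m}\Big[k^{-m_0}+\sum_{j\in J}E_k\min(1,|y_j|^m)\Big]. \tag{18}$$

*Proof:* The displacement bound follows from (15) by induction on $j$. For small $h$, it keeps the indicator in $y_j$ equal to one.

Sum (15) over a quiet complete block. This gives (8) with $h_n=\sum_Ja_j$, $\zeta_n=\sum_Jq_j\omega_j$, and $|e_n|\le C(h^{1/3}+c_k^2)(1+|x|)$. Slow variation of $T_k$ gives the condition on the variance. From the first block that is not quiet onward, define the process by (8) with $e_n=0$. After the last block, continue it with fresh Gaussian variables. This proves (i).

The first bound in (ii) is the Gaussian maximal inequality. For the second, (16) and A5 give

$$\sum_JE_j|y_j|^2\le v:=Ck^{-(\alpha_0-2\bar\gamma)}.$$

Put $\tilde y_j=y_j1\{|y_j|\le1\}$. The probability that some $\tilde y_j$ differs from $y_j$ is at most the sum in (18). Also $\sum_J|E_j\tilde y_j|\le v<h^2/2$ for large $k$.

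The Burkholder–Rosenthal inequality [2] states that martingale differences $d_j$ satisfy, for $m\ge2$,

$$E\max_n\Big|\sum_{j\le n}d_j\Big|^m\le C_m\Big[E\Big(\sum_jE_j|d_j|^2\Big)^{m/2}+\sum_jE|d_j|^m\Big].$$

Apply it to $d_j=\tilde y_j-E_j\tilde y_j$, with $m(\alpha_0-2\bar\gamma)/2\ge m_0$, and use Markov's inequality. Q.E.D.

**Proof of Theorem 1:** Choose a small $\epsilon_0$ with $(D+\epsilon_0)/A<1-\alpha$, and take $\eta$ from Lemma 3. For large $k$, put $T=T_{\lfloor k/2\rfloor}$ and

$$N=\lceil e^{(D+\epsilon_0)/T}\rceil=k^{(D+\epsilon_0)/A+o(1)}.$$

Lay $N$ complete blocks backward from $k$. They fit in $[k/2,k)$, because $2hN=o(k^{1-\alpha})$.

By (17), the probability that the first block starts outside $\{|x|\le e^{1/T^2}\}$ is smaller than every power of $k$. Take $h$ small, $m_0\ge\kappa_r$, and $m\ge r$. By (16),

$$\sum_JE\min(1,|y_j|^m)\le C\sum_J(a_jj^{\bar\gamma})^r\le Ck^{-\kappa_r}.$$

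So Lemma 4(ii) shows that each block is quiet except with probability $Ck^{-\kappa_r}$. Lemmas 4(i) and 3(i) now give

$$P\{L(\hat\theta_k)>\delta\}\le k^{-(\delta-\epsilon_0)/A+o(1)}+k^{(D+\epsilon_0)/A-\kappa_r+o(1)}.$$

Letting $\epsilon_0\downarrow0$ proves (4). Its right side is positive for every small $\delta$, which gives convergence in probability. Q.E.D.

For Theorem 2 we need the chance of jumping into $V$ and the chance of remaining in the well afterward. In E2, write $\theta^\perp=(\theta_2,\dots,\theta_p)$. Define

$$\text{in E1:}\quad \nu_k=(a_kk^\gamma)^s,\qquad W_k=V;$$

$$\text{in E2:}\quad \nu_k=(a_k\sqrt{T_k})^s,\qquad W_k=V\cap\{|\theta^\perp|<4\sqrt{T_k}\}.$$

Slow variation gives $T_k=k^{-o(1)}$. In both examples, therefore, $\nu_k=a_k^sk^{s\bar\gamma+o(1)}$ and $\nu_k\to0$.

**Lemma 5.** Consider E1 or E2 under A5, with $A<\infty$. Let $0<\delta<G$, and let $\lambda>0$ satisfy $\lambda A<D$. There is $\nu_*>0$ with the following properties. Call an interval $[k_0,k_1)$, with $k_1\le\infty$, *short* if

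$$\sum_{k_0\le j<k_1}\nu_j\le\nu_*\qquad\text{and}\qquad\sum_{j\in[k,2k)\cap[k_0,k_1)}a_j\le k^\lambda\quad\text{for all }k\ge k_0.$$

For every short interval with $k_0$ large:

(i) Given $\mathcal F_{k_0}$ and $\hat\theta_{k_0}\in W_{k_0}$, with probability at least $1/2$ we have $L(\hat\theta_k)>\delta$ for all finite $k\in[k_0,k_1]$.

(ii) If $\hat\theta_k\to\theta^*$ in probability and $k_1<\infty$, then

$$P\{L(\hat\theta_{k_1})>\delta\}\ge b\sum_{k_0\le j<k_1}\nu_j. \tag{19}$$

*Proof:*

*Step 1: The transverse coordinates in E2.* Put $\Sigma_k=\sum_{i\ge2}\Delta_{ki}\hat\theta_{ki}$. Then (2) reads

$$\hat g_{k1}=F_k+\Sigma_k/\Delta_{k1},\qquad \hat g_{ki}=\Delta_{ki}(\Delta_{k1}F_k+\Sigma_k)\quad(i\ge2), \tag{20}$$

where $F_k$ is a difference quotient of $f$ and $|F_k|\le C(1+|\hat\theta_k|)$. In particular,

$$\hat\theta^\perp_{k+1}=(1-a_k)\hat\theta^\perp_k+q_k\omega_k^\perp+\xi_k^\perp.$$

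Starting at a large index $k_0$, write $\hat\theta_k^\perp$ as the sum of three terms, due to the initial value, to $\omega$, and to $\xi$.

- The first has norm at most $(k_0/k)^a|\hat\theta^\perp_{k_0}|$, because $a_j\ge a/j$.
- The second is Gaussian, with coordinate variance $\sum_{k_0\le j<k}2a_jT_j\prod_{j<l<k}(1-a_l)^2$. The weights on the $T_j$ have bounded total, tending to one as $k\to\infty$ for fixed $k_0$. Those with $j<k/Q$ total at most $CQ^{-2a}$. Slow variation gives $T_j/T_k\le C(k/j)^a$ for $j\le k$. Hence the variance is at most $CT_k$, and it is asymptotic to $T_k$ for fixed $k_0$.
- The second moment $v_k$ of the third satisfies $v_{k+1}\le(1-a_k)v_k+Ca_k^2$, by (16) and (17). Induction gives $v_k\le Ck^{-\min(a/2,\alpha_0)}$.

It follows that $\hat\theta_k^\perp/\sqrt{T_k}$ converges in law to $N(0,I)$. It also follows that, for a restart from $W_{k_0}$ and any fixed $C_1$,

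$$E\big[|\hat\theta_k^\perp|^s;\ |\hat\theta_k|\le C_1\big]\le C(T_k^{s/2}+v_k)\le CT_k^{s/2}\qquad(k\ge k_0). \tag{21}$$

*Step 2: Jumps out of the well.* If $P(|Y|>y)=y^{-s}$ for $y\ge1$ and $m>s$, then $E\min(1,|tY|^m)\le Ct^s$ for $t>0$. On $\{|\hat\theta_j|\le C_1\}$ we have $|\xi_j|\le Ca_jj^\gamma|\varepsilon_j|$ in E1. In E2, (20) gives $|\xi_j|\le Ca_j(1+|\hat\theta_j^\perp|/|\Delta_{j1}|)$. Using (21) in E2, we find in both examples, for $m\ge s+1$ and a restart from $W_{k_0}$,

$$E\big[\min(1,|\xi_j|^m);\ |\hat\theta_j|\le C_1\big]\le C\nu_j. \tag{22}$$

*Step 3: Proof of (i).* Choose $A_1>A$ and $\epsilon_0$ with $\lambda A_1<D-\epsilon_0$, and take $\eta$ and $t_*$ from Lemma 3. Divide $[k_0,k_1)$ into blocks, all complete except possibly the last. Take $h$ so small that Lemma 4 applies and its Gaussian bound is $O(k^{-2})$. Since $L\ge G$ on the bounded set $\Gamma$, we may also arrange that $L>\delta$ throughout every quiet block starting in $\Gamma$.

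By (18) with $m_0=2$, and (22), the probability that some block starts in $\Gamma$ and is not quiet is at most $C\nu_*+o(1)$ as $k_0\to\infty$. Choose $\nu_*$ so that $C\nu_*\le1/4$.

Fix $Q\ge2$ with $a\log Q\ge t_*$. Group the complete blocks into stages, a stage that starts at $k$ consisting of the blocks that start in $[k,Qk)$. Every stage but the last has duration at least $t_*$. Since $a_j\ge a/j$, a stage ends by index $Ck$. By shortness it contains at most $Ck^\lambda\le e^{(D-\epsilon_0)/T_k}$ blocks.

Apply Lemmas 4(i) and 3(ii) to the stages in turn. As long as blocks are quiet, a stage starting in $V$ keeps its block endpoints in $\Gamma$ and, unless it is the last, ends in $V$. The exceptional probability is at most $e^{-b/T_k}\le k^{-b/A_1}$. The starting indices grow geometrically, so these probabilities sum to $o(1)$. This proves (i).

*Step 4: Proof of (ii).* We first show that, for large $j$,

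$$P\{L(\hat\theta_j)\le\delta,\ \hat\theta_{j+1}\in W_{j+1}\}\ge b\nu_j. \tag{23}$$

By assumption, $\hat\theta_j$ lies in any prescribed neighborhood of $\theta^*$ with probability tending to one. We also require $|\omega_j|\le1$, an independent event of fixed positive probability.

In E1, require in addition that $\Delta_j^{-1}=d$ and that $-a_j\varepsilon_j/(2c_j)$ lie in a small fixed interval about $1$. This has probability at least $b\nu_j$, and it places $\hat\theta_{j+1}$ in $V$.

In E2, Step 1 shows that the event $\{|\hat\theta_j^\perp|\le2\sqrt{T_j},\ |\Sigma_j|\ge\sqrt{T_j}\}$ has probability bounded below. On this event, require that $-a_j\Sigma_j/\Delta_{j1}$ lie in a small fixed interval about the first coordinate of $u_*-\theta^*$. Since $\Delta_{j1}$ is independent of $(\hat\theta_j,\Sigma_j)$, the conditional probability is at least $b(a_j|\Sigma_j|)^s\ge b\nu_j$. By (20), all other terms in the step are $o(\sqrt{T_j})$, so $\hat\theta_{j+1}\in W_{j+1}$. This proves (23).

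For $j\in[k_0,k_1)$, consider the event in (23) followed by $L(\hat\theta_k)>\delta$ for all $j<k\le k_1$. These events are disjoint. Subintervals of short intervals are short, so by (i) each has probability at least $b\nu_j/2$. Summing gives (19). Q.E.D.

**Proof of Theorem 2:**

*Step 1: The bound $\delta/A$.* Since $\delta<G$ and the basins have dense union, the basin of $\theta^*$ contains a point $y$ with $\delta<L(y)<\delta+\epsilon$. From any point near $\theta^*$, move to $\theta^*$, wait there, move to a nearby point of the orbit of $y$, and follow that orbit backward to $y$. The action is at most $\delta+C\epsilon$. Waiting costs nothing, so the duration can be matched to a bounded number of complete blocks ending at $k$.

The first of these blocks starts near $\theta^*$ with probability tending to one. Given its starting point, Lemma 1 supplies an event determined by the $\omega_j$, of probability at least $e^{-(\delta+C\epsilon)/T_k}$. On that event, $L(\hat\theta_k)>\delta$ if all the blocks are quiet. For small $h$, Lemma 4(ii) shows that imposing the condition on $q_j\omega_j$ removes at most half of this probability.

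In E1 and E2, the $y_j$ remain martingale differences, with the same variance bounds, when we condition on the whole sequence $\omega$. By Kolmogorov's inequality, the condition on the $y_j$ then holds with conditional probability tending to one. Hence, for large $k$,

$$P\{L(\hat\theta_k)>\delta\}\ge\tfrac18e^{-(\delta+C\epsilon)/T_k}.$$

Passing to a subsequence with $T_k\log k\to A$ and letting $\epsilon\downarrow0$ gives $\mathcal E(\delta)\le\delta/A$ whenever $A>0$. If $A=\infty$, this proves the theorem, because $s(1-\bar\gamma)>1$ and, for power gains, $\alpha\le1$ and $\kappa_s>0$. From now on let $A<\infty$, and fix $\lambda>0$ with $\lambda A<D$.

*Step 2: The gains must be large infinitely often.* We claim that

$$\sum_{k\le j<2k}a_j>k^\lambda\quad\text{for infinitely many }k. \tag{24}$$

Suppose not. If $\sum\nu_j<\infty$, then $[k_0,\infty)$ is short for large $k_0$. The injected noise gives $P(\hat\theta_{k_0}\in W_{k_0})>0$, so Lemma 5(i) contradicts convergence. If $\sum\nu_j=\infty$, there are arbitrarily late finite short intervals with $\sum\nu_j\ge\nu_*/2$, and (19) contradicts convergence. This proves (24).

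*Step 3: Large gains cause jumps.* For a large $k$ satisfying (24), let $[k,k_1)$ be the longest initial part of $[k,2k)$ with $\sum a_j\le k^\lambda$ and $\sum\nu_j\le\nu_*$. This interval is short. By (19) and convergence, its sum of $\nu_j$ tends to zero. Its length is therefore limited by the first constraint, and $\sum a_j\ge k^\lambda/2$. It has at most $k$ terms, so Hölder's inequality gives

$$\sum_{k\le j<k_1}\nu_j\ge k^{s\bar\gamma+o(1)}\,k^{1-s}\Big(\sum_{k\le j<k_1}a_j\Big)^s\ge k^{1-s(1-\bar\gamma-\lambda)+o(1)}. \tag{25}$$

The left side tends to zero, so $\lambda\le1-\bar\gamma-1/s$. This holds for every $\lambda>0$ with $\lambda A<D$, which gives the first part of (5) and in particular $A>0$.

Since $k\le k_1\le2k$, (19) and (25) also give $\mathcal E(\delta)\le s(1-\bar\gamma-\lambda)-1$. Letting $\lambda\uparrow D/A$ and using Step 1 proves the second part of (5).

Finally, let $a_k=a/k^\alpha$. Then (24) gives $\lambda\le1-\alpha$, and the sum in (25) equals $k^{\lambda-\kappa_s+o(1)}$. The same reasoning gives $\lambda\le\kappa_s$ and $\mathcal E(\delta)\le\kappa_s-\lambda$. Letting $\lambda\uparrow D/A$ proves (6). Q.E.D.
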